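\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\operatorname{Normal}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf A Short Proof of Robustness and Asymptotic Normality for Six Estimators with a Right-Censored or Missing Covariate\par}
\bigskip
{\Large\bf Abstract}
\end{center}

Vazquez et al.\ (2024) studied six estimators for a normal regression model in which one covariate is right-censored or missing, independently of the outcome given the covariates. Their main theorem says that each estimator is consistent and asymptotically normal when certain nuisance distributions are misspecified. Its proof takes the estimators and mechanisms in turn. We give one short proof for all cases. Regressing the outcome on the observed record of the covariate turns every estimating function into a weighted score plus a residual term, and conditioning shows that both have mean zero. One exact linear equation then gives consistency and normality, whether the nuisance parameters are specified or estimated by asymptotically linear estimators. We use the original regularity conditions together with identification, smoothness and moment conditions that the original argument leaves implicit; the statement is false if these are simply omitted. When the nuisance distributions are known and correct, the same representation also compares the asymptotic variances, and we show that two inequalities in the original efficiency ranking can fail.

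\medskip\noindent
\underline{\bf Some Key Words}: censored covariate; double robustness; estimating equation; missing data; model misspecification

\smallskip\noindent
\underline{\bf Short title}: One proof for censored and missing covariates

\section{Introduction}

Huntington disease develops over a longer period than most cohort studies last. When a cognitive score is regressed on time to clinical diagnosis, many participants therefore contribute only a lower bound on that time, and the regression has a \emph{right-censored covariate}. Analysts often borrow an estimator built for a missing covariate, and they need to know which working models that estimator relies on.

Vazquez et al.\ (2024) answered this question for the complete case (CC), inverse probability weighting (IPW) and maximum likelihood (MLE) estimators, and for the augmented CC (ACC), modified ACC (MACC) and augmented IPW (AIPW) estimators. Their Theorem~1 covers censoring and missingness, each either independent of the covariate or dependent on it. The proof computes means estimator by estimator and then adapts the computations to each setting. It cites Theorems 2.6 and 6.2 of Newey and McFadden (1994), and uses separate expansions for known and estimated nuisance parameters.

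Shorter arguments exist for some of the cases. Ashner and Garcia (2023) treat the CC estimator through a conditional mean restriction. Lee et al.\ (2024) and Zhang et al.\ (2025) describe classes of unbiased estimating functions through nuisance tangent spaces. The class of Zhang et al., which is closest to our approach, consists of functions with mean zero given the covariates and the censoring time. It contains the CC and IPW estimators but, as they point out, not the MLE. We know of no earlier argument that treats all six estimators together.

Can one calculation replace the cases? It can, if we condition on the \emph{observed} record of the covariates (Section~\ref{sec:frame}). The CC estimator, the IPW estimator and the MLE then become one score with three different weights, and the augmented estimators add a residual term (Section~\ref{sec:est}). Double robustness follows from the same identity that validates the MLE. We state the theorem with explicit regularity conditions, followed by a corrected efficiency comparison for known nuisance distributions (Section~\ref{sec:main}), and then discuss its scope (Section~\ref{sec:disc}). Section~S.1 of the Supplementary Material contains the entire proof of the main theorem. It needs no limit theory beyond the uniform law of large numbers, the central limit theorem and Slutsky's lemma.

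\section{Framework for censored and missing covariates}\label{sec:frame}

\subsection{Notation and assumptions}

The regression model is
\[
Y=m(X,Z;\beta)+\epsilon,\qquad \epsilon\mid X,Z\sim\Normal(0,\sigma^2),
\]
with parameter $\theta=(\beta^\top,\sigma)^\top$ and true value $\theta_0$. Write $f_\theta(y\mid x,z)$ for its density and $S=\partial\log f_\theta(Y\mid X,Z)/\partial\theta$ for its score. Let $V$ collect all variables other than $Y$, let $U$ be the observed part of $V$, and let $D$ indicate that $X$ is observed:
\[
\begin{array}{llll}
\text{censoring:} & V=(X,C,Z), & D=I(X\le C), & U=(\min(X,C),D,Z);\\[2pt]
\text{missingness:} & V=(X,R,Z), & D=R, & U=(RX,R,Z).
\end{array}
\]
The data are $n$ independent copies of $O=(Y,U)$. We assume $Y\ind C\mid X,Z$ or $Y\ind R\mid X,Z$, respectively. Equivalently,
\begin{equation}\label{eq:model}
\text{the density of $Y$ given $V$ is } f_{\theta_0}(\,\cdot\mid X,Z).
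\end{equation}
The mechanism is called \emph{independent} if $X\ind C\mid Z$ or $X\ind R\mid Z$, and \emph{dependent} otherwise. This gives four settings.

Put $\pi_{X,Z}=\pr(D=1\mid X,Z)$ and $\pi_{Y,Z}=\pr(D=1\mid Y,Z)$. A star marks a working version, which may be wrong. As in Vazquez et al.\ (2024), all these probabilities lie in $(0,1)$, and under independent missingness the true and working probabilities are functions of $Z$ alone. We write $\Pn$ for a sample average, $|\cdot|$ for the Euclidean or operator norm, and $v^{\otimes2}=vv^\top$.

\subsection{The score for a coarsened covariate}

Let $T$ be a function of $V$ that determines $Z$, and let $Q(dx\mid T)$ be a true or working law of $X$ given $T$, free of $\theta$. Define
\begin{equation}\label{eq:score}
p_\theta(y\mid T)=\int f_\theta(y\mid x,Z)\,Q(dx\mid T),\qquad
s_T=\frac{\partial}{\partial\theta}\log p_\theta(Y\mid T).
\end{equation}
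This is the score for regressing $Y$ on $T$. When $Q$ is true, differentiating under the integral and applying Bayes' rule gives $s_T=E(S\mid Y,T)$ at $\theta_0$, an identity that goes back to Fisher (1925).

\section{A common form for the estimators}\label{sec:est}

Write $s=s_U$. Each of the six estimators solves $\Pn\Phi=0$, where
\begin{equation}\label{eq:phi}
\Phi=a\,s+\Lambda\rho\,\Psi(Y,Z;\theta).
\end{equation}
The scalars $a$ and $\rho$ are functions of the data given in Table~\ref{tab}. The vector $\Psi$ is any function of $(Y,Z;\theta)$, and $\Lambda$ is a constant matrix.

\begin{table}[ht]
\centering
\caption{The six estimating functions, in all four settings.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Estimator & Weight $a$ & Residual $\rho$ & Must be correctly specified\\
\midrule
CC & $D$ & $0$ & nothing\\
IPW & $D/\pi^*_{X,Z}$ & $0$ & nothing\\
MLE & $1$ & $0$ & $Q(\cdot\mid U)$\\
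ACC & $D$ & $D-\pi^*_{Y,Z}$ & $\pi_{Y,Z}$\\
MACC & $D$ & $1-D/\pi^*_{X,Z}$ & $\pi_{X,Z}$\\
AIPW & $D/\pi^*_{X,Z}$ & $1-D/\pi^*_{X,Z}$ & $\pi_{X,Z}$\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.92\linewidth}{\footnotesize\textbf{Note:} List the settings as independent censoring, dependent censoring, independent missingness and dependent missingness. Then $Q$ is determined by $f_{X|Z}$, $f_{X|C,Z}$, $f_{X|Z}$ and $f_{X|R,Z}$, respectively, and $\pi_{X,Z}$ by $f_{C|Z}$, $f_{C|X,Z}$, $f_{R|Z}$ and $f_{R|X,Z}$.}
\end{table}

\subsection{CC, IPW and maximum likelihood estimators}

On $\{D=1\}$ the record $U$ reveals $X$, so $Q(\cdot\mid U)$ is a point mass and $s=S$. Thus $Ds$ and $Ds/\pi^*_{X,Z}$ are the CC and IPW estimating functions. In every row of the table, $a$ is a function of $U$.

On $\{D=0\}$ the law $Q(\cdot\mid U)$ has density $f_{X|R=0,Z}$ under missingness. Under censoring its density is proportional to $I(x>C)f_{X|C,Z}$. Both conditional densities reduce to $f_{X|Z}$ when the mechanism is independent. The normalizing constant is free of $\theta$, so $s$, computed from the working density, is the estimating function of the MLE.

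\subsection{Augmented estimators}

The ACC estimator is due to Bartlett et al.\ (2014), the AIPW construction to Robins et al.\ (1994), and the MACC estimator to Vazquez et al.\ (2024). The last authors take either $\Psi=\Psi_{\rm eff}$ with $\Lambda=I$, or an arbitrary $\Psi$ with $\Lambda=\Lambda_{\rm eff}$. In our notation their choices are the least squares coefficients
\begin{equation}\label{eq:eff}
\Psi_{\rm eff}=-\frac{E(\rho\,a\,s\mid Y,Z)}{E(\rho^2\mid Y,Z)},\qquad
\Lambda_{\rm eff}=-E\{as(\rho\Psi)^\top\}\,[E\{(\rho\Psi)^{\otimes2}\}]^{-1},
\end{equation}
where the inverse is assumed to exist. Under independent missingness, $\Psi_{\rm eff}=L(Z)E(S\mid Y,Z)$, with $L=-1$ for ACC, $L=\pr(R=1\mid Z)$ for MACC, and $L=1$ for AIPW.

\subsection{Specified and estimated nuisance parameters}

Let a finite-dimensional parameter $\alpha$ index the working models that enter $Q$, $\pi^*$ and $\Psi$. In the \emph{mechanistic} approach it is fixed at a value $\alpha^*$. In the \emph{empirical} approach it is replaced by an estimator $\hat\alpha$ with limit $\alpha^*$. In either approach, $\Lambda$ may be replaced by an estimator $\hat\Lambda$. A working quantity is \emph{correctly specified} if it equals the true one at $\alpha^*$.

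\section{Robustness, limiting distribution and efficiency}\label{sec:main}

Put $\tau=(\theta,\alpha)$ and $\tau_0=(\theta_0,\alpha^*)$. Let $\Omega$ be the parameter space for $\theta$ and $N$ a small closed ball around $\alpha^*$; in the mechanistic approach, omit $\alpha$ throughout. Stack the two parts of \eqref{eq:phi} as
\[
g(O;\tau)=\begin{pmatrix}as\\ \rho\Psi\end{pmatrix},\qquad K=(I,\Lambda),\qquad \Phi=Kg.
\]
Functions written without an argument are evaluated at $\tau_0$. Let $A=E(\partial\Phi/\partial\theta^\top)$ and $A_\alpha=E(\partial\Phi/\partial\alpha^\top)$. The regularity conditions are as follows.
\begin{enumerate}
\item[(R1)] $\Omega$ is compact and contains $\theta_0$, $g$ is continuous in $\tau$, and $E\sup_{\Omega\times N}|g(O;\tau)|<\infty$.
\item[(R2)] $g$ is differentiable at $\tau_0$, and $E|g(O;\tau_0)|^2<\infty$. For some $r>0$ and integrable $\ell$, $|g(O;\tau)-g(O;\tau_0)|\le\ell(O)|\tau-\tau_0|$ whenever $|\tau-\tau_0|\le r$.
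\item[(R3)] $A$ is invertible, and $E\Phi(O;\theta,\alpha^*)\ne0$ for $\theta\in\Omega\setminus\{\theta_0\}$.
\item[(R4)] Densities may be differentiated once under the integral sign.
\item[(R5)] $\hat\alpha-\alpha^*=\Pn\Upsilon_\alpha+o_p(n^{-1/2})$, where $\Upsilon_\alpha$ has mean zero and finite variance, and $\hat\Lambda\to\Lambda$ in probability.
\end{enumerate}

The numbered conditions (A1)--(A4) of Vazquez et al.\ (2024) list only compactness, an integrable envelope, invertibility of $A$ and finiteness of $A_\alpha$. The remaining clauses make explicit what their argument uses:
\begin{itemize}
\item Continuity and uniqueness are hypotheses of the consistency theorem they cite, and they read uniqueness into (A3).
\item They take expectations of the two parts of $g$ separately, need second moments to define the limiting variance, and invoke (R4).
\item They replace an average of derivatives at a random $(\theta,\alpha)$ by its expectation. The usual justification is a locally dominated derivative, which implies the Lipschitz bound in (R2). Zhang et al.\ (2025) list such a domination condition.
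\item Section~S.1.3 verifies (R5) for their estimators of $\alpha$ and $\Lambda$, under the corresponding regularity conditions.
\end{itemize}
Some such addition is unavoidable. Section~S.2.2 shows that the theorem is false under (A1)--(A4) alone, and remains false if only the uniqueness clause or only the Lipschitz bound is removed from our list.

\begin{theorem}\label{th1}
Assume \eqref{eq:model} and {\rm(R1)--(R5)}. Take any estimator in Table~\ref{tab}, in any of the four settings, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] the quantity in the last column of the table is correctly specified;
\item[(ii)] the estimator is augmented, the missingness is independent, and $\Psi=L(Z)E(S\mid Y,Z)$ at $\tau_0$ for some scalar function $L$.
\end{enumerate}
All other working quantities may be misspecified. Let $\hat\theta\in\Omega$ solve the estimating equation, with $\hat\alpha$ and $\hat\Lambda$ inserted, with probability tending to one. Then $\hat\theta\to\theta_0$ in probability, and
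\[
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\Pn\Upsilon+o_p(1)\ \longrightarrow\ \Normal(0,A^{-1}BA^{-\top})
\]
in distribution, where
\[
\Upsilon=-A^{-1}(\Phi+A_\alpha\Upsilon_\alpha),\qquad B=E\{(\Phi+A_\alpha\Upsilon_\alpha)^{\otimes2}\}.
\]
In the mechanistic approach the term $A_\alpha\Upsilon_\alpha$ is absent.
\end{theorem}

This is Theorem~1 of Vazquez et al.\ (2024), with the permitted misspecifications as described in the text of their Section~6 and supplement. The CC and IPW estimators need no correct nuisance model, and the MLE needs the law of the unobserved covariate. The augmented estimators need the observation probability, except that under independent missingness a correct $\Psi$ will do instead. The proof, with the forms of $A$ and $A_\alpha$ for each estimator, is in Section~S.1. Section~S.2.1 shows that the specification requirements cannot be dropped.

The representation \eqref{eq:phi} also compares the asymptotic variances $\Sigma=A^{-1}BA^{-\top}$. This comparison is not used in proving Theorem~\ref{th1}. Inequalities are in the positive semidefinite order.

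\begin{theorem}\label{th2}
Assume the conditions of Theorem~\ref{th1}, with all nuisance distributions known and correct. Suppose that $E|S|^2<\infty$, that {\rm(R4)} extends to second derivatives, and that each augmented estimator uses one of the choices in \eqref{eq:eff}. Then
\[
\Sigma_{\rm MLE}\le\Sigma_{\rm MACC}\le\Sigma_{\rm CC}\le\Sigma_{\rm IPW},\qquad
\Sigma_{\rm MLE}\le\Sigma_{\rm AIPW}\le\Sigma_{\rm IPW},\qquad
\Sigma_{\rm ACC}\le\Sigma_{\rm CC}.
\]
Neither $\Sigma_{\rm CC}\le\Sigma_{\rm AIPW}$ nor $\Sigma_{\rm MLE}\le\Sigma_{\rm ACC}$ holds in general.
\end{theorem}

The two inequalities that fail are part of Theorem~2 of Vazquez et al.\ (2024), so that ranking cannot hold as stated. The proof and the counterexamples are in Section~S.3.

\section{Discussion}\label{sec:disc}

Two steps shorten the proof. First, once $Y$ is regressed on $U$, the mechanism affects the score only through $Q$. No integral over a censoring region has to be evaluated, and dependent mechanisms need no separate treatment. The same view explains why double robustness is confined to independent missingness. There the pair $(D,Z)$ determines $\rho$, and $D$ carries no information about $X$ beyond $Z$. Under censoring, $D$ is generally informative about $X$ even when $C$ is not.

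Second, we rewrite the estimating equation exactly as a linear equation with a continuously varying coefficient. One uniform law for that coefficient does the work of the consistency theorem, the Taylor expansions and the two-step theorem.

The tools themselves are classical. The slope function is Carath\'eodory's formulation of the derivative (Acosta and Delgado, 1994), and the form $\hat K\Pn g=0$ follows Hansen (1982). Fixed point proofs that a root exists go back to Aitchison and Silvey (1958); see also Jacod and S{\o}rensen (2018). The variance comparisons use the argument of Godambe (1960). Our contribution is the reduction of all the cases to these tools, together with the counterexamples.

Like the original theorem, ours concerns finite-dimensional nuisance models and assumes their identifiability when they are estimated. All comparisons refer to the arXiv text of Vazquez et al.\ (2024). We have not seen the same authors' later article, \emph{How estimators change when adapted from the missing covariate problem to the right-censored covariate problem}.

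\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Acosta, E. and Delgado, C. (1994). Fr\'echet vs.\ Carath\'eodory. \emph{American Mathematical Monthly} 101, 332--338.

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics} 29, 813--828.

Ashner, M. C. and Garcia, T. P. (2023). Exploring the validity of the complete case analysis for regression models with a right-censored covariate. arXiv:2303.16119.

Bartlett, J. W., Carpenter, J. R., Tilling, K. and Vansteelandt, S. (2014). Improving upon the efficiency of complete case analysis when covariates are MNAR. \emph{Biostatistics} 15, 719--730.

Fisher, R. A. (1925). Theory of statistical estimation. \emph{Proceedings of the Cambridge Philosophical Society} 22, 700--725.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. \emph{Annals of Mathematical Statistics} 31, 1208--1211.

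Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Jacod, J. and S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Statistical Inference for Stochastic Processes} 21, 415--434.

Lee, S., Richardson, B. D., Ma, Y., Marder, K. S. and Garcia, T. P. (2024). Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, Chapter 36. Elsevier.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

Vazquez, J. E., Ashner, M. C., Ma, Y., Marder, K. and Garcia, T. P. (2024). Establishing the parallels and differences between right-censored and missing covariates. arXiv:2409.04684.

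Zhang, Z., Ma, Y., Marder, K. and Garcia, T. P. (2025). Super doubly robust and efficient estimator for informative covariate censoring. arXiv:2511.02187.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{th1}}

\subsection{Robustness}

We show that $Eg(O;\tau_0)=0$. Let $T$ be as in \eqref{eq:score}. Wherever $Q(\cdot\mid T)$ is the true law, averaging \eqref{eq:model} given $T$ shows that $p_{\theta_0}(\cdot\mid T)$ is the true density of $Y$ given $T$. There, by (R4),
\begin{equation}\label{eq:zero}
E(s_T\mid T)=\int\frac{\partial p_\theta(y\mid T)}{\partial\theta}\bigg|_{\theta_0}dy=\frac{\partial}{\partial\theta}1=0.
\end{equation}

\emph{The term $as$.} The weight $a$ is a function of $U$, and $Q(\cdot\mid U)$ is true wherever $a\ne0$. For the MLE this is hypothesis (i), and for the other estimators $a\ne0$ only when $X$ is observed. So \eqref{eq:zero} with $T=U$ gives $E(as)=0$.

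\emph{The term $\rho\Psi$ in case} (i). We have $E(\rho\mid Y,Z)=0$. For ACC this is the definition of $\pi_{Y,Z}$. For MACC and AIPW it holds because \eqref{eq:model} gives $E(D\mid Y,X,Z)=\pi_{X,Z}$. Since $\Psi$ is a function of $(Y,Z)$, it follows that $E(\rho\Psi)=0$.

\emph{The term $\rho\Psi$ in case} (ii). Take $T=(R,Z)$. The law of $X$ given $T$ is its law given $Z$, so $s_T=s_Z=E(S\mid Y,Z)$. Thus $\rho\Psi=\rho L\,s_T$, where $\rho L$ is a function of $T$, and \eqref{eq:zero} again gives $E(\rho\Psi)=0$.

\subsection{Consistency and asymptotic normality}

We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4): \emph{if $H(O;\tau)$ is measurable in $O$, continuous in $\tau$ on a compact set, and $E\sup_\tau|H|<\infty$, then $EH$ is continuous and $\sup_\tau|\Pn H-EH|\to0$ in probability.}

Let $\dot g$ be the derivative of $g$ at $\tau_0$. For $h=\tau-\tau_0\ne0$, define the slope
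\[
M(\tau)=\dot g+\{g(\tau)-g(\tau_0)-\dot gh\}\,h^\top/|h|^2,
\]
and put $M(\tau_0)=\dot g$. Then $g(\tau)=g(\tau_0)+M(\tau)h$ exactly. The slope is continuous in $\tau$, at $\tau_0$ by the definition of the derivative. It is bounded by $3\ell+2r^{-1}\sup|g|$, which is integrable. With $\hat K=(I,\hat\Lambda)$, the uniform law gives
\[
J_n(\tau):=\hat K\,\Pn M(\tau)\ \longrightarrow\ J(\tau):=K\,EM(\tau)
\]
uniformly on $\Omega\times N$, in probability. Here $J$ is continuous and $J(\tau_0)=(A,A_\alpha)$. Because $Eg(\tau_0)=0$, we also have $E\Phi(O;\tau)=J(\tau)(\tau-\tau_0)$.

The estimating equation $\hat K\,\Pn g(\hat\tau)=0$ for $\hat\tau=(\hat\theta,\hat\alpha)$ now reads
\begin{equation}\label{eq:lin}
J_n(\hat\tau)(\hat\tau-\tau_0)=-\hat K\,\Pn g(\tau_0).
\end{equation}
The right side tends to zero in probability, and hence so does $J(\hat\tau)(\hat\tau-\tau_0)$. On the compact set $\Omega\times N$, the continuous function $J(\tau)(\tau-\tau_0)$ has no zero with $\alpha=\alpha^*$ other than $\tau_0$, by (R3). Since $\hat\alpha\to\alpha^*$, we conclude that $\hat\theta\to\theta_0$ in probability.

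Therefore $J_n(\hat\tau)\to(A,A_\alpha)$, and solving \eqref{eq:lin} gives
\[
\sqrt n(\hat\theta-\theta_0)=-\{A^{-1}+o_p(1)\}\Big[\{K+o_p(1)\}\sqrt n\,\Pn g(\tau_0)+\{A_\alpha+o_p(1)\}\sqrt n(\hat\alpha-\alpha^*)\Big].
\]
By (R2) and (R5), both $\sqrt n\,\Pn g(\tau_0)$ and $\sqrt n(\hat\alpha-\alpha^*)$ are $O_p(1)$, and the right side equals $\sqrt n\,\Pn\Upsilon+o_p(1)$. The central limit theorem and Slutsky's lemma finish the proof. \qed

\medskip
\emph{Remark.} If $\theta_0$ is interior to $\Omega$, a consistent solution exists even without the uniqueness clause of (R3). Shrink $\Omega$ to a closed ball around $\theta_0$ on which the $\theta$-block of $J(\theta,\alpha^*)$ is invertible; this restores (R3). Solving \eqref{eq:lin} as above puts the equation in the form $\theta=F_n(\theta)$, with $F_n$ continuous and $\sup_\Omega|F_n-\theta_0|=o_p(1)$. Brouwer's fixed point theorem then gives a solution with probability tending to one.

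\subsection{Nuisance estimators and the forms of $A$ and $A_\alpha$}

\emph{Estimating $\alpha$.} Let $\hat\alpha$ solve $\Pn\Phi_\alpha=0$, where $\Phi_\alpha$ is the score of a working model, such as a model for $(\min(X,C),D)$ given $Z$ or a logistic regression of $D$ on $(Y,Z)$. Let $\alpha^*$ be a zero of $E\Phi_\alpha$, and suppose that $\Phi_\alpha$ satisfies (R1)--(R3). The argument of Section~S.1.2 applies with $g=\Phi_\alpha$, $\hat K=I$ and no nuisance parameter. It gives the expansion in (R5), with
\[
\Upsilon_\alpha=-\{E(\partial\Phi_\alpha/\partial\alpha^\top)\}^{-1}\Phi_\alpha.
\]
If the working model is correct, the calculation \eqref{eq:zero} shows that $\alpha^*$ is the true value. Under independent censoring the log-likelihood is the sum of a term in $f_{X|Z}$ and a term in $f_{C|Z}$. With separate parameters for the two, each is therefore estimated consistently whenever its own model is correct.

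\emph{Estimating $\Lambda$.} The estimators of Vazquez et al.\ (2024) multiply one sample average by the inverse of another, both evaluated at consistent preliminary estimates. They converge by the uniform law, provided the summands are continuous with integrable envelopes and the limiting inverse exists. The proof above needs no rate for $\hat\Lambda$.

\emph{The matrices.} By Section~S.1.1, in case (i) any integrable product of $\rho$ with a function of $(Y,Z)$ has mean zero. So does any integrable product of $Ds$ with a function of $U$. Differentiating \eqref{eq:phi} therefore gives
\[
A=E\Big(a\,\frac{\partial s}{\partial\theta^\top}\Big),\qquad
A_\alpha=\begin{cases}
0 & \text{for CC and IPW},\\
E(\partial s/\partial\alpha^\top) & \text{for the MLE},\\
\Lambda\,E(\Psi\,\partial\rho/\partial\alpha^\top) & \text{for ACC, MACC and AIPW},
\end{cases}
\]
whenever the separate derivatives and expectations exist. Here $\partial\rho/\partial\alpha=-\partial\pi^*_{Y,Z}/\partial\alpha$ for ACC, and $\partial\rho/\partial\alpha=D\pi_{X,Z}^{-2}\,\partial\pi^*_{X,Z}/\partial\alpha$ for MACC and AIPW. In particular $A_{\rm ACC}=A_{\rm MACC}=A_{\rm CC}$ and $A_{\rm AIPW}=A_{\rm IPW}$, and estimating the weights does not change the variance of the IPW estimator. In case (ii), the general expressions preceding Theorem~\ref{th1} apply.

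\section{Examples showing that the hypotheses are needed}

\subsection{Misspecified nuisance distributions}

Under (R1), the uniform law shows that no sequence of solutions is consistent if $E\Phi(O;\theta_0)\ne0$. Take $Y=\beta+X+\epsilon$ with $\sigma_0=1$ and no $Z$, so that the first coordinate of $S$ is $\epsilon$. Let $X$ and $C-cX$ be independent standard normal variables. The choices $c=0$ and $c=1/2$ give independent and dependent censoring. Discarding $C$ and keeping $R=I(X\le C)$ gives dependent missingness. In each case $\pi_X$ is strictly decreasing in $X$.

\emph{MLE with a wrong $Q$.} The first coordinate of $s$ is $Y-\beta_0-E_Q(X\mid Y,U)$, which has mean zero for the true $Q$. Tilting $Q$ by $e^x$ strictly increases $E_Q(X\mid Y,U)$ on $\{D=0\}$, so the mean becomes negative. The same holds under independent missingness.

\emph{IPW with $\pi_Y$ in place of $\pi_X$.} The first coordinate has mean
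\[
E(D\epsilon/\pi_Y)=E\{E(\epsilon\mid Y,D=1)\}=E\{E(X\mid Y)-E(X\mid Y,D=1)\}.
\]
This is positive, because $X$ and $\pi_X$ are negatively correlated given $Y$.

\emph{Augmented estimators with a wrong probability.} Let $\Lambda=I$, and fix any integrable $\Psi(Y)$ with a coordinate $\psi$ that is not almost surely zero. For ACC, the choice $\pi^*_Y=\pi_Y+\frac12\pi_Y(1-\pi_Y)\operatorname{sign}\psi$ gives
\[
E(\rho\psi)=-\tfrac12E\{\pi_Y(1-\pi_Y)|\psi|\}\ne0.
\]
For MACC and AIPW, the decreasing function defined by $1/\pi^*_X=1/\pi_X+I(X>t)$ gives
\[
E(\rho\psi)=-E\{\pi_XI(X>t)E(\psi\mid X)\}.
\]
If this vanished for all $t$, then $E(\psi\mid X)=0$, and completeness of the normal location family would force $\psi=0$. So in these three settings no nonzero $\Psi$ protects against every wrong probability.

\subsection{Regularity conditions}

\emph{Uniqueness.} Take the CC estimator with $m=\beta^2X$, $\beta_0=1$, standard normal $X$ and $\Omega=[-2,2]\times[1/2,2]$. All conditions hold except the uniqueness clause of (R3). The solutions are symmetric under $\beta\mapsto-\beta$, and the negative one is inconsistent.

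\emph{The Lipschitz bound.} Take $m=\beta$, $\theta_0=(0,1)^\top$ and the same $\Omega$. Let $R$ be a fair coin independent of everything else, and let $\pr(Z=k)=2^{-k}$ for $k\ge1$. Choose a smooth $\chi$ that equals one on $[1,2]$ and vanishes outside $(3/4,3)$. Consider the ACC estimator with the true probability $1/2$, $\Lambda=I$ and
\[
\Psi=\sigma^{-2}\big((3/2)^Z\chi(4^Z\beta),\,0\big)^\top.
\]
This $\Psi$ is smooth, has an integrable envelope, and vanishes near $\beta=0$ for each $Z$. So $E\Phi(O;\theta)$, $A$ and $B$ are those of the CC estimator, and every condition except the Lipschitz bound holds.

For $n=16^k$ and $\sqrt n\beta\in[1,2]$, the first estimating equation is
\[
\sum_iR_i(Y_i-\beta)=-(3/2)^k\sum_i(R_i-\tfrac12)I(Z_i=k).
\]
The left side is $O_p(\sqrt n)$ uniformly over these $\beta$. The right side is free of $\beta$, has standard deviation $\frac12(9/8)^{k/2}\sqrt n$, and is asymptotically normal after standardization because $n2^{-k}\to\infty$. Hence, with probability tending to one along this subsequence, no solution has $\sqrt n\beta\in[1,2]$. This rules out the limit $\Normal(0,2)$.

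\section{Proof of Theorem \ref{th2}}

\emph{The inequalities.} Differentiating $\int p_\theta\,dy=1$ twice gives $E(\partial s/\partial\theta^\top\mid U)=-E(s^{\otimes2}\mid U)$. By Section~S.1.3, $A=-E(a\,s^{\otimes2})$ for all six estimators. In particular,
\[
\Sigma_{\rm MLE}=\{E(s^{\otimes2})\}^{-1},\qquad\Sigma_{\rm CC}=\{E(Ds^{\otimes2})\}^{-1}.
\]

An augmented estimator has the same $A$ as the estimator it augments. Either choice in \eqref{eq:eff} makes $\Phi$ uncorrelated with $\Lambda\rho\Psi$, so $\var(as)=\var\Phi+\var(\Lambda\rho\Psi)$. This proves that ACC and MACC are at least as efficient as CC, and AIPW at least as efficient as IPW.

Next, if $G$ has mean zero and $E(\Upsilon G^\top)=I$, then
\[
\var\Upsilon-(\var G)^{-1}=\var\{\Upsilon-(\var G)^{-1}G\}\ge0.
\]
Taking $\Upsilon=\Upsilon_{\rm IPW}$ and $G=Ds$ gives $\Sigma_{\rm CC}\le\Sigma_{\rm IPW}$. For MACC and AIPW, take $G=s=E(S\mid O)$. The hypothesis holds because
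\[
E(\rho\Psi s^\top)=E(\rho\Psi S^\top)=E\{\Psi S^\top E(\rho\mid Y,X,Z)\}=0.
\]
This gives the two remaining inequalities.

\emph{The counterexamples.} Let $Y=\beta+X+\epsilon$ with $\theta_0=(0,1)^\top$ and no $Z$. Let $R$ be a fair coin, with $X\mid R=1\sim\Normal(0,1)$ and $X\mid R=0\sim\Normal(0,v)$. By symmetry each $A$ is diagonal. The $\beta$-coordinate of $s$ is $\epsilon$ on $\{R=1\}$ and $Y/(1+v)$ on $\{R=0\}$. For ACC, the $\beta$-coordinate of $\Psi_{\rm eff}$ is $-Y/2$. The asymptotic variances for $\beta$ are therefore
\[
\text{CC: }2,\qquad\text{MLE: }2-\frac{2}{2+v},\qquad\text{ACC: }2-E\{\pi_Y(1-\pi_Y)Y^2\}.
\]

For $v=1$, all observation probabilities equal $1/2$ and $\Phi_{\rm AIPW}=2\Phi_{\rm ACC}$. The AIPW variance is then $3/2$, which is below the CC variance.

For the second failure, let $f_1$ and $f_0$ be the densities of $Y$ given $R=1$ and $R=0$, namely $\Normal(0,2)$ and $\Normal(0,1+v)$. Then
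\[
E\{\pi_Y(1-\pi_Y)Y^2\}=\int\frac{y^2f_0f_1}{2(f_0+f_1)}\,dy\ \ge\ \frac14\int_{-1}^1y^2\min(f_0,f_1)\,dy.
\]
The last integral is of order $v^{-1/2}$, so for large $v$ the bound exceeds $2/(2+v)$. The ACC variance is then below that of the MLE. This does not contradict the Cram\'er--Rao bound, because the true $\pi_Y$ supplied to the ACC estimator itself carries information about $\theta_0$. \qed

\end{document}
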